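# Link-preserving formation control of planar disk agents: PSPACE-hardness under a growing sensing margin, and a decentralized controller under a polylogarithmic one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ disks of unit diameter in the plane must reach a prescribed formation without collisions, while every edge of a given connected graph stays within the sensing radius. This problem is shown to remain intractable when the radius exceeds the necessary one by an unbounded factor. Without obstacles, and for graphs of maximum degree five, it is PSPACE-hard to distinguish tasks that are feasible with an absolute constant radius from tasks that are infeasible with radius $c\sqrt{\log N/\log\log N}$. Some tasks are feasible with constant radius and yet, at unit speed, take time $2^{N^c}$ at every radius up to this bound. Conversely, suppose that initial positions, goals and point obstacles have a fixed constant clearance, and that links have initial and final length at most $L$. Then radius $CL\log N\log\log N$ always suffices. It is attained with high probability by a decentralized switched controller that tolerates arbitrary finite sensing outages. The controller uses a common frame, the list of goals, shared random numbers and a token.

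## I. Introduction

Formation control under limited sensing combines three objectives: the agents must reach prescribed relative positions, avoid collisions, and keep their formation neighbors in range. Decentralized schemes that preserve links were developed in [2], and navigation functions that also encode collision avoidance in [3]. Cheng, Kan, Rosenfeld and Dixon [1] extended the latter approach to intermittent sensing. They treat point agents, and regard a formation as achievable when each desired link length lies between the collision radius and the sensing radius. Recent work gives sufficient conditions under which a planned transition can be tracked safely [4]. For agents of positive size, a prior question remains: which formations are achievable, and can a controller be expected to reach them?

Multi-robot motion planning is PSPACE-hard in the presence of walls [5], [6] or rigid bars [7]. Those reductions depend on parts that fit tightly, and a constant amount of clearance removes the difficulty in several settings [8], [9]. Efficient schedules are also known for scaled grid swarms that need only stay connected, with no particular link prescribed [10]. This suggests that a generous sensing margin should make formation control tractable. Hardness under every constant margin is known for static graph layout on a line [11], but no comparable result appears to have been published for motion in the plane.

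This paper shows that no constant margin is enough. Write
$$\kappa(N)=\sqrt{\log N/\log\log N}.$$
Obstacle-free formations of maximum degree five can simulate any system of local rules over a fixed alphabet on a grid. The simulation runs with constant sensing radius, and it remains faithful when the radius is raised to $c\kappa(N)$ (Theorem 2). Consequently the least sensing radius of a task is PSPACE-hard to approximate within a factor of order $\kappa(N)$. Moreover, every controller with bounded inputs needs time $2^{N^c}$ on some tasks that have this much radius to spare (Theorem 3). The second statement requires no complexity assumption.

These phenomena disappear at a slightly larger power of $\log N$. Under a constant clearance assumption, a margin of order $\log N\log\log N$ makes every task feasible. A randomized decentralized controller then completes it under intermittent sensing, given the shared information in Assumption 3 (Theorem 1).

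The main new device is a subformation that enforces a disjunction: at least one of several groups of agents must stay near it. A winding number forces this conclusion even when all links are stretched considerably. The accumulation of overlaps over many scales is modeled on examples of large bandwidth and small local density [12]. Property 3 is a quantitative relative of the fact that Lipschitz regular maps have images with interior [13]. The moment argument behind the controller follows the volume-respecting embeddings of [14], [15].

Section II formulates the problem and Section III develops the controller. Its connectivity and convergence analyses are in Sections IV and V. Section VI proves the hardness results, and the Appendix contains three technical properties.

## II. Problem Formulation

Consider $N\ge16$ agents with kinematics
$$\dot q_i=u_i,\qquad q_i\in\mathbb R^2,\quad i\in\mathcal V=\{1,\dots,N\}.\tag{1}$$
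A *task* consists of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$, finitely many stationary point obstacles, initial positions $a_i$ and goals $b_i$. Put $c_{ij}=b_i-b_j$, and let $L$ be the largest length of an edge in $a$ or $b$.

The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|$. Squares are axis-parallel, and a square of radius $r$ has side $2r$. Logarithms are to base two. The positive absolute constants $c,C$ may change from line to line.

A configuration is *$R$-admissible* if every agent is at distance at least $1$ from all other agents and obstacles, and
$$\|q_i-q_j\|\le R,\qquad (i,j)\in\mathcal E.\tag{2}$$
As in [1], links are range constraints and may cross each other or other agents. A task is *feasible with radius $R$* if some continuous $R$-admissible trajectory from $a$ satisfies
$$\|q_i-q_j-c_{ij}\|\to0,\qquad (i,j)\in\mathcal E.\tag{3}$$

**Assumption 1.** The initial positions are pairwise at least $8$ apart, and so are the goals and the obstacles. Every obstacle is at distance at least $2$ from every initial position and goal.

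**Assumption 2.** A successful scan gives an agent the positions of all agents and obstacles within the sensing radius $R_s$. A working link that is in range can transfer a token. Scans and links may fail in any pattern, but every wait for a scan or a transfer ends in finite time.

**Assumption 3.** Each agent knows its own position in a common frame, its neighbors in a fixed spanning tree of $\mathcal G$, and the list of goals. It also knows $N$, $L$, a common bound $D\ge\max_i\max(|a_i|,|b_i|)$, and a shared sequence of random numbers.

The impossibility results apply to all trajectories, and so do not depend on Assumptions 2 and 3.

## III. Control Development

The controller tracks reference points, which may collide but may not become crowded.

**Definition 1.** A *schedule* of radius $\Lambda\ge100$ and span $L'$ consists of points $r_i(k)$, $0\le k\le\bar k$, and rounds $0\le k_i^-<k^\circ<k_i^+\le\bar k$, where $k^\circ$ is common to all agents. It is required that $r_i(k)=a_i$ for $k\le k_i^-$ and $r_i(k)=b_i$ for $k\ge k_i^+$. In the other rounds agent $i$ is *in transit*. In addition:

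- (S1) $|r_i(k)-r_i(k-1)|\le\Lambda$;
- (S2) in each round, every square of side $\Lambda$ contains at most $10^{-4}\Lambda^2$ references of agents in transit;
- (S3) $|r_i(k)-r_j(k)|\le L'$ for $(i,j)\in\mathcal E$.

In round $k$ the token makes one tour of the spanning tree. On first receiving it in that round, an agent with $k_i^-<k\le k_i^+$ waits for a scan and chooses a target. If $k=k_i^+$, the target is $b_i$. Otherwise it is a point $y$ with $|y-r_i(k)|\le\Lambda$ that is at distance at least $2$ from all other agents, obstacles and goals.

The agent takes the segment to its target. Every chord that this segment cuts from a unit disk about another agent or an obstacle is replaced by the shorter arc, a detour of the kind used in [8]. The control is
$$u_i=\begin{cases}\text{the unit tangent of this path},&\text{while agent }i\text{ executes its move},\\ 0,&\text{otherwise.}\end{cases}\tag{4}$$
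The token is passed on when the move is complete.

To construct a schedule, first suppose $L\le N$. Let $n$ be the least power of two with $n\ge2\log N$. For $-n\le l\le2n$ and $p\in2^l\mathbb Z^4$, define
$$\gamma_l=\frac{\gcd(l,n)}{n\log n},\qquad \phi_{l,p}(z)=\prod_{e=1}^4\bigl(1-2^{-l}|z^e-p^e|\bigr)_+ .$$
With shared independent variables $\xi_{l,p}$, uniform on $[-\frac12,\frac12]$, put
$$h(z)=\sum_{l,p}\gamma_l2^l\xi_{l,p}\phi_{l,p}(z).\tag{5}$$
Since $\sum_l\gamma_l=\frac32+\frac4{\log n}\le3$, the function $h$ is $12$-Lipschitz in the maximum norm.

Let $z_i=(a_i,b_i)\in\mathbb R^4$ and $h_i=h(z_i)-h(0)$. Take $\lambda=\Lambda=10^5\sqrt B$, where $B=C(n\log n)^2$ is the bound in Property 2. If $L>N$, take instead $h=0$, $\lambda=1$ and $\Lambda=100\sqrt N$. Agent $i$ uses the waypoints
$$\begin{aligned}&p_i^0=a_i,&&p_i^1=(\lambda a_i^1,a_i^2),&&p_i^2=(\lambda a_i^1,\lambda h_i),\\ &p_i^3=(\lambda b_i^1,\lambda h_i),&&p_i^4=(\lambda b_i^1,b_i^2),&&p_i^5=b_i .\end{aligned}$$

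Let $\Pi_\theta(p,p')$ be the coordinatewise median of $p-\theta$, $p'$ and $p+\theta$, and let $n_1=\lceil13D\rceil$. For $0\le k\le n_1$ and $1\le s\le4$, set
$$r_i(k)=\Pi_{(n_1-k)\Lambda}(p_i^1,p_i^0),\qquad r_i(sn_1+k)=\Pi_{k\Lambda}(p_i^s,p_i^{s+1}).\tag{6}$$
These formulas agree at common rounds, because $|p_i^s-p_i^{s+1}|\le n_1\Lambda$. Let $k^\circ=n_1$, let $k_i^-$ be the last $k<n_1$ with $r_i(k)=a_i$, and let $k_i^+$ be the first $k>4n_1$ with $r_i(k)=b_i$. No agent needs the initial position of another.

## IV. Connectivity Analysis

**Lemma 1.** Suppose that Assumption 1 holds, the agents follow a schedule, and $R_s\ge2L'+9\Lambda$. Then every move in (4) exists and can be determined from one scan. The trajectory is $R_s$-admissible and equals $b$ after round $\bar k$.

*Proof.* Two statements are maintained between moves. Each agent is at distance at least $2$ from all other agents and obstacles. Each agent is within $\Lambda$, in the maximum norm, of its reference for the last round it has served.

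*Case 1: the mover is in transit.* Its target must lie in a square $Q$ of area $4\Lambda^2$. The disks of radius $2$ about an $8$-separated set cover at most $\frac14(2\Lambda+12)^2$ of this area, since the concentric disks of radius $4$ are disjoint. The initial positions, goals and obstacles therefore exclude less than $3.4\Lambda^2$.

Any remaining agent within distance $2$ of $Q$ has a transit reference, from round $k$ or $k-1$, in the concentric square of side $5\Lambda$. By (S2), these agents exclude at most $50\cdot10^{-4}\cdot4\pi\Lambda^2<0.1\Lambda^2$. Hence a target exists.

*Case 2: the target is $b_i$.* All agents have served round $k^\circ$. Each other agent is thus at its own goal or at a target chosen at distance at least $2$ from all goals. So $b_i$ is vacant.

In both cases the open unit disks about the other agents and the obstacles are disjoint, so the detours cause no collision. Throughout round $k$ every agent is within $2\Lambda+2\le3\Lambda$ of $r_i(k)$. Links therefore have length at most $\sqrt2(L'+6\Lambda)\le R_s$. Every object relevant to a move is within distance $8\Lambda$ of the mover. ∎

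## V. Convergence Analysis

**Theorem 1.** Suppose that Assumptions 1–3 hold and
$$R_s\ge CL\log N\log\log N.$$
With probability at least $1-N^{-2}$, the following holds for every pattern of outages. The controller (4), (6) keeps the configuration $R_s$-admissible and reaches $b$ in finite time. It uses $O(ND)$ scans and token transfers, and the total time spent moving is $O(N^{3/2}D)$. In particular, every task satisfying Assumption 1 is feasible with this radius.

*Proof.* The median is $1$-Lipschitz in the maximum norm of its arguments. This gives (S1), and (S3) with $L'=12\lambda L$. If $L>N$, then (S2) holds because $10^{-4}\Lambda^2=N$.

Let $L\le N$. Call a set of agents with a common value of $\lfloor a_i^1\rfloor$, or of $\lfloor b_i^1\rfloor$, a *column*. By Property 2, with probability at least $1-N^{-2}$, no column has more than $B$ agents with a common value of $\lfloor h(z_i)\rfloor$. Within a column of the first kind the values $a_i^2$ differ by more than $7$, and likewise for $b_i^2$ in the second kind. Hence, for each $1\le s\le4$, a square of side $\Lambda$ contains at most $\Lambda+4B$ of the points $p_i^s$.

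Consecutive waypoints differ in one coordinate. So in any round the transit references lie in at most three translates of the configurations $p^1,\dots,p^4$. Since $3(\Lambda+4B)\le10^{-4}\Lambda^2$, (S2) follows.

Lemma 1 now applies. There are $5n_1$ rounds, each move takes time $O(\Lambda)=O(\sqrt N)$, and each of the finitely many waits ends by Assumption 2. ∎

## VI. Complexity Analysis

There are no obstacles in this section.

**Definition 2.** A *rule system* has a rectangle of $m$ sites in $\mathbb Z^2$, and letters $1,\dots,\nu_v$ at site $v$, where $1\le\nu_v\le\nu$. It also has a set of *conflicts*. Each conflict joins two distinct pairs $(v,\alpha)$ and $(v',\alpha')$ with $|v-v'|\le1$.

A *word* is a set containing one pair $(v,\alpha)$ for every site. Two words are *compatible* if their union contains no conflict. A word is *legal* if it is compatible with itself. A *chain* of length $t$ is a sequence of $t+1$ words in which consecutive words are compatible.

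**Theorem 2.** There is an absolute constant $R_0$, and for each $\nu$ a constant $K_0\ge R_0$, with the following property. Given a rule system and an integer $K\ge K_0$, one can construct a connected graph of maximum degree at most five with
$$m\le N\le\bigl(mK^{K^2}\bigr)^C$$
vertices, and for each legal word $\sigma$ an $8$-separated, $R_0$-admissible configuration $q^\sigma$. Each construction takes time polynomial in $mK^{K^2}$. Moreover:

1. If $\sigma,\sigma'$ are compatible, an $R_0$-admissible motion joins $q^\sigma$ to $q^{\sigma'}$.
2. Let $q^{(0)},\dots,q^{(t)}$, $t\ge1$, be $K$-admissible, with each agent displaced by at most $1$ between consecutive configurations. If $q^{(0)}=q^\sigma$ and $q^{(t)}$ is a translate of $q^{\sigma'}$, then a chain of length $t$ joins $\sigma$ to $\sigma'$.
3. If a $K$-admissible configuration exists, then a legal word exists.

The proof occupies Subsections A–C. Throughout, $K$ is sufficiently large in terms of $\nu$.

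### A. The formation graph

Set $J=13K^2$ and $W=K^{30(J+1)}$, and define
$$H=K^4W,\quad g=\frac W{K^4},\quad \tau=\frac W{K^{11}},\quad \eta=\frac W{K^{14}},\quad \epsilon=\frac W{K^{15}},$$
$$\ell_j=\frac W{K^{30j}},\qquad w_j=\frac{\ell_j}{K^{24}}\qquad(1\le j\le J).$$
These lengths are powers of $K$, and the smallest is $w_J=K^6$.

The graph is assembled from bodies and cables. A *body* of side $w$ is a copy of $[0,w]^2$. Its integer points are *ports*, and its origin is its *corner*. A *cable* has an integer length and joins ports of two different bodies. Cables attach at corners unless stated otherwise.

*Sources.* Each site has $K^3$ bodies of side $W$, called sources. A grid $\Gamma$ of spacing $g$ divides each source into $K^8$ cells. For a cell and $0\le x\le g$, let $\pi_x$ be the unit-speed path, with domain $[0,2g]$, that starts at the lower left vertex, goes right by $x$, up by $g$, and right to the opposite vertex. The boundary of the cell is $\pi_g-\pi_0$.

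*Hubs.* Consider a conflict between $(v,\alpha)$ and $(v',\alpha')$. For each source $S$ at $v$ and each source $S'\ne S$ at $v'$, add a body of side $w_1$. It is called an $\alpha$-hub of $S$ and an $\alpha'$-hub of $S'$. Hubs are assigned level $1$.

*Boards.* For each source $S$ at a site $v$, each cell of $S$, and each level $1\le j\le J$, form the following complex. Take copies $E_0,\dots,E_{\nu_v}$ of $[0,2g]$, called seams, with common initial and common terminal points. For every letter $\alpha$ and every $\alpha$-hub of $S$, attach a tube
$$(E_{\alpha-1}\cup E_\alpha)\times[0,H]$$
along its bottom circle. Points of this board have coordinates $(s,t)\in[0,2g]\times[0,H]$. Subdivide the board at the multiples of $\ell_j$. To each vertex assign a body of side $w_j$, called a *satellite* of level $j$.

*Cables.* There are four kinds.

- Each edge of a subdivided board of level $j$ is a cable of length $\ell_j$.
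- For $s\in\tau\mathbb Z\cap[0,2g]$, cables of length $\tau$ join the vertex $s$ of $E_0$ to the port $\pi_0(s)$, and the vertex $s$ of $E_{\nu_v}$ to the port $\pi_g(s)$.
- A cable of length $W$ joins the vertex $(0,H)$ of each tube to its hub.
- Cables of length $H$ join distinct sources whose sites satisfy $|v-v'|\le1$.

*Agents.* Number the cables $1,\dots,T-1$. Replace each body of side $w$ by the grid graph on $\{0,\dots,T(w+1)-1\}^2$. If cable $k$ has length $\ell$ and ports $x,x'$, replace it by a path of $4T\ell$ edges between the vertices $Tx+(k,k)$ and $Tx'+(k,k)$.

The resulting graph is connected and has maximum degree at most five. Since $T\le mW^C$, its size is as claimed.

### B. Motions with constant radius

*States.* Put the corner of the $k$th source at site $v$ at $2W(K^3v+(k,0))$. These positions never change. For each hub, fix a route of length at most $6K^3W$ between the corners of its two sources, along the grid lines of spacing $g$.

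A *state* specifies a point on each route, which is the location of the hub. For each source it also specifies numbers
$$0=x_0\le x_1\le\dots\le x_{\nu_v}=g,\qquad \mu_1,\dots,\mu_{\nu_v}\in[0,1],$$
subject to two rules:

- (R1) if $x_\alpha>x_{\alpha-1}$, then $\mu_\alpha=0$;
- (R2) if $\mu_\alpha<1$, then all $\alpha$-hubs of the source are at its corner.

A legal word $\sigma$ determines a state as follows. If $(v,\alpha)\in\sigma$, every source at $v$ has $x_\alpha-x_{\alpha-1}=g$ and $\mu_\alpha=0$, and *claims* its $\alpha$-hubs. All other $\mu$ equal $1$. No hub is claimed twice. A claimed hub is at its claimant, and any other hub is at a fixed end of its route.

The states of compatible words $\sigma,\sigma'$ are joined by a continuous path of states. First move the hubs claimed only under $\sigma'$ to their claimants. Compatibility ensures that no hub is claimed at both ends. Next treat the sources one at a time. To replace $\alpha$ by $\alpha'$, lower $\mu_{\alpha'}$ to $0$, interpolate the vector $(x_\beta)$ linearly, and raise $\mu_\alpha$ to $1$. Finally return the unclaimed hubs to their fixed ends. At every moment the numbers $x_\beta$ take at most one value $x$ besides $0$ and $g$.

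*Ideal positions.* Fix a state and the tube of an $\alpha$-hub. Extend the paths $\pi_x$ to negative parameters by a common unit-speed tail. The tail follows $\Gamma$ from the cell to the corner of the source, follows the route to the hub, and is constant afterwards. Its length is at most $2W+6K^3W\le H$.

Write $\langle s\rangle=\operatorname{dist}(s,2\epsilon\mathbb Z)$. A point $(s,t)$ of this tube that lies over $E_\beta$ has the ideal position
$$\pi_{x_\beta}(s-\mu_\alpha t)+3(\langle s\rangle,\langle t\rangle)+j\eta(1,1).\tag{7}$$
The same formula with $t=0$ is used on the seams. By (R1), the two halves of a tube agree along $s=2g$. They agree along $s=0$ because the tail is common. The ideal position of a hub is its location plus $\eta(1,1)$. All ideal positions depend continuously on the state.

*Placements.* Cut the tubes into squares of side $\epsilon$ and the seams into segments of length $\epsilon$. On each piece, the first term of (7) is $2$-Lipschitz and the second multiplies distances by $3$. So a half-open tile of the lattice $\ell_j\mathbb Z^2$ contains at most one ideal position of a level-$j$ vertex from each piece.

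A source has $O(K^8\cdot K^3\cdot K^{30})$ pieces per level, and $O(K^3)$ sources can contribute to a given tile. The tile thus contains at most $K^{46}$ ideal positions of level $j$, hubs included. Divide it into $K^{46}$ subsquares of side $\ell_j/K^{23}\ge w_j+1$. Translate the corresponding bodies to the corners of distinct subsquares by a fixed rule. Call the result the *placement* of the state.

Regard a body of side $w$ as occupying a half-open square of side $w+1$. Then a placement covers each point at most four times. Indeed, sources are disjoint, and so are bodies of one level. The first term of (7), and each hub location, lies on one of three families of lines:
$$y^1\in g\mathbb Z,\qquad y^2\in g\mathbb Z,\qquad y^1\in x+g\mathbb Z.$$
A body of level $j$ is within $3\epsilon+\ell_j<\eta/2$ of such a line shifted by $j\eta(1,1)$. Since $J\eta<g$, each family accounts for at most one level at a given point.

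In a placement, the ports of a cable of length $\ell$ are at most $7\ell$ apart. For board edges this follows from (7). For the second kind it follows from $J\eta+3\epsilon+\ell_1\le\tau$. For the third kind, either $\mu_\alpha=1$ and the tail has reached the hub, or by (R2) the whole tail lies in the source. The fourth kind is immediate.

Sample the path of states so finely that ideal positions change by at most $1$. A body of level $j$ then moves by at most $3\ell_j$ between consecutive placements, and all its cables have length at least $\ell_j$. Pass from each placement to the next by moving one body at a time along a segment. During this motion each point is covered at most nine times, and the ports of a cable of length $\ell$ stay within $13\ell$.

*From bodies to agents.* When a body has its corner at $p$, give its vertex $u$ the nominal position $Tp+u$. If a cable of length $\ell$ has nominal endpoints $A,A'$, route it through
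$$A,\quad A+(14T\ell,0),\quad (A'^1,A^2),\quad (A'^1,A^2+14T\ell),\quad A',$$
with $T\ell$ equal steps on each of the four legs. Every step has length between $1$ and $27$.

Cable $k$ lies on one horizontal and one vertical line. Their coordinates are congruent to $k$ modulo $T$, except for a shift common to the ends attached to the single moving body. So a unit square meets boundedly many cables and bodies. It contains at most $C_0$ nominal positions, where $C_0$ is absolute.

Dilate by an absolute constant $\Lambda\ge100\sqrt{C_0}$. For the placement of a word $\sigma$, move the agents in each tile of side $\Lambda$ to distinct points of $8\mathbb Z^2$ in that tile. This defines $q^\sigma$.

Now take $q^\sigma$, then a fine sample of the dilated nominal motion, then $q^{\sigma'}$. This is a schedule of radius $\Lambda$ and span $29\Lambda$, with every agent in transit in the intermediate rounds. Lemma 1 proves part 1 of Theorem 2 with $R_0=67\Lambda$.

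### C. Decoding an arbitrary configuration

Fix a $K$-admissible configuration. In this subsection distances are measured in the maximum norm. Comparison of areas shows that
$$\text{a square of radius }r\ge1\text{ contains at most }12r^2\text{ agents.}\tag{8}$$

On each body, define $f(u/T)$ to be the position of vertex $u$ divided by $T$, and interpolate bilinearly. This map is $2K$-Lipschitz. The ports of a cable of length $\ell$ have images at most $8K\ell$ apart. On each board, define $f$ by bilinear interpolation of the images of the satellite corners.

A source *holds* the letter $\alpha$ if the corners of all its $\alpha$-hubs have images within $12KW$ of the image of its own corner.

**Lemma 2.** Every source holds some letter.

*Proof.* Suppose that $S$ holds none. For each letter $\alpha$, choose an $\alpha$-hub farther than $12KW$ from $S$.

*Step 1: some cell has nonzero winding number.* Tile the plane by squares of side $\rho=W/K^2$. The grid $\Gamma$ consists of $O(K^4W/\tau)$ segments of length $\tau$. The $20K\tau$-neighborhood of $f(\Gamma)$ therefore has area
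$$O(K^6W\tau)=O(W^2/K^5)<\rho^2/4.$$
In the concentric square of side $\rho/2$ of each tile, choose a point outside this neighborhood. Let $Y$ be the set of chosen points.

The image of a cell lies in an open square of radius $3Kg<\rho/4$, which contains at most one point of $Y$. Suppose that the image of every cell boundary had winding number zero about every point of $Y$. Each such loop could then be filled inside its open square while avoiding $Y$. Together the fillings would form a continuous map of $S$, within $6Kg\le\rho$ of $f$, that misses $Y$. This contradicts Property 3.

Hence the image of some cell boundary has nonzero winding number about some $y_1\in Y$. In particular, $y_1$ is within $2KW$ of the image of the corner of $S$. Let $U_1$ be the closed square of radius $K^2\ell_1\le\tau$ about $y_1$.

*Step 2: all $J$ boards of this cell cover $U_1$.* By the cables of the second kind, the image of the loop $E_{\nu_v}-E_0$ is pointwise within $18K\tau$ of the image of the cell boundary. It therefore has nonzero winding number about every $y\in U_1$.

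Suppose that the image of the board misses such a point $y$. Since
$$E_{\nu_v}-E_0=\sum_\alpha(E_\alpha-E_{\alpha-1}),$$
the image of some loop $E_\alpha-E_{\alpha-1}$ has nonzero winding number about $y$. So does the image of the top circle of the tube to the chosen $\alpha$-hub. But that image lies in the square of radius $9KW$ about the hub, and this square does not contain $y$. This is a contradiction.

*Step 3: the satellites pile up.* Suppose that $U_j\subseteq U_1$ is a closed square of radius $K^2\ell_j$. Its center lies in the image of the board of level $j$. So the entire image of some satellite of level $j$ is within $17K\ell_j$ of that center, and is contained in $U_j$.

By Property 3, this image contains a closed square of radius $w_j/(4K^2)\ge\ell_j/K^{28}$. Choose inside it a square $U_{j+1}$ of radius $\ell_j/K^{28}$, which equals $K^2\ell_{j+1}$ when $j<J$.

A point $y\in U_{J+1}$ lies in the images of $J$ different satellites. Each of them has an agent within $K$ of $Ty$. Since $J=13K^2$, this contradicts (8). ∎

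Call a word a *reading* of the configuration if each of its letters is held by at least $K^3/\nu$ sources at the corresponding site. By Lemma 2, every $K$-admissible configuration has a reading. Readings are invariant under translation. The word $\sigma$ is a reading of $q^\sigma$, because there each claimed hub has its image within $\Lambda W$ of its claimant.

**Lemma 3.** If two $K$-admissible configurations differ by at most $1$ at every agent, then any reading of the first is compatible with any reading of the second.

*Proof.* Suppose that the union of the readings contains a conflict between $(v,\alpha)$ and $(v',\alpha')$. Measure all distances in the first configuration. A source that holds a letter in either configuration has the corresponding hubs within $13KW$.

Choose a source $S'$ at $v'$ that holds $\alpha'$. Each of at least $K^3/\nu$ sources at $v$ that hold $\alpha$ either equals $S'$ or shares a hub of this conflict with it. Their corners are thus within $26KW$ of that of $S'$, and their images lie in a square of radius $28KW$. By (8),
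$$(K^3/\nu)(TW)^2\le12(28KTW)^2,$$
which is false for large $K$. ∎

Part 2 of Theorem 2 follows by choosing a reading of each $q^{(i)}$, with $\sigma$ and $\sigma'$ at the ends. Part 3 follows by applying Lemma 3 to two copies of one configuration. This completes the proof of Theorem 2.

### D. Consequences

**Theorem 3.** There is an absolute constant $c>0$ such that (a)–(c) hold for obstacle-free tasks that satisfy Assumption 1, have $L\le R_0$, and have maximum degree at most five.

(a) For infinitely many $N$, some task is infeasible with radius $c\kappa(N)$.

(b) For infinitely many $N$, some task is feasible with radius $R_0$, but every $c\kappa(N)$-admissible trajectory with $\|u_i\|\le1$ needs time at least $2^{N^c}$ to bring all agents within distance $1$ of a translate of $b$.

(c) It is PSPACE-hard to distinguish tasks that are feasible with radius $R_0$ from tasks that are infeasible with radius $c\kappa(N)$.

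(d) Given only a connected graph of maximum degree at most five, it is NP-hard to distinguish those that have an $R_0$-admissible configuration from those that have no $c\kappa(N)$-admissible configuration.

*Proof.* Apply Theorem 2 with $\nu$ fixed, $m$ large and $K=\lfloor\kappa(m)\rfloor$. Then $K^{K^2}\le m$. The construction takes polynomial time, $m\le N\le m^C$, and $K\ge c\kappa(N)$.

Take $a=q^\sigma$ and $b=q^{\sigma'}$. A chain from $\sigma$ to $\sigma'$ makes this task feasible with radius $R_0$. Conversely, a $K$-admissible trajectory satisfying (3) comes within $1$ of a translate of $b$ in finite time, because $\mathcal G$ is connected. Sampling it and applying part 2 of Theorem 2 gives a chain. If $\|u_i\|\le1$ and the elapsed time is $t$, the chain has length at most $t+2$.

For (a), give every site two conflicting letters. All words are legal, and no two distinct words are compatible.

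For (b), take sites $1,\dots,m$ in a row, with letters named $0,\dots,6$. Letters at the same site conflict when they differ by more than one. Letters $1$ and $5$ at site $v+1$ conflict with every letter at $v$ except $0$. Letter $3$ at site $v+1$ conflicts with every letter at $v$ except $6$. Let $\sigma=(0,\dots,0)$ and $\sigma'=(0,\dots,0,6)$.

By induction, site $v$ can pass between $0$ and $6$, starting and ending with all lower sites at $0$, while the next site rests at an even letter. It moves from $0$ to $2$, waits for site $v-1$ to reach $6$, moves to $4$, waits for site $v-1$ to return, and moves to $6$. So a chain exists. In any chain, a passage of site $v+1$ between $0$ and $6$ forces site $v$ to visit $0,6,0$ in this order. Every chain from $\sigma$ to $\sigma'$ therefore has length at least $6\cdot2^{m-1}$.

For (c), the following theorem of Wrochna [16] is used. There are a fixed finite alphabet $\Sigma$ and a relation $F\subseteq\Sigma^2$ for which this problem is PSPACE-complete: given two strings of equal length whose consecutive pairs lie in $F$, decide whether one can be turned into the other by changing one symbol at a time while preserving that property.

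Use one site per symbol, and let adjacent letters conflict when their ordered pair is not in $F$. An allowed change of one symbol joins compatible words. Conversely, compatible words can be joined by changing their symbols in any order. So the strings are connected exactly when a chain exists.

For (d), reduce from $3$-colorability of a graph on $k$ vertices. Use sites $(u,v)\in\{1,\dots,k\}^2$, whose letters are pairs of colors. The two colors must agree when $u=v$ and differ when $uv$ is an edge. Neighboring sites with the same $u$ conflict when their first colors differ. Neighboring sites with the same $v$ conflict when their second colors differ. Legal words correspond to proper colorings. A legal word gives the configuration $q^\sigma$, and part 3 of Theorem 2 gives the converse. ∎

## VII. Conclusion

For disk agents that must preserve a prescribed graph, achievability cannot be read from the initial and desired link lengths, even with a sensing margin of order $\kappa(N)$. Deciding it is PSPACE-hard at that margin, and an achievable formation may take time $2^{N^c}$ to reach at unit speed. Under Assumptions 1–3, a margin of order $\log N\log\log N$ removes both difficulties, even with intermittent sensing.

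The results are asymptotic, and the constants in the hardness construction are very large. The exact power of $\log N$ at the transition, between $\frac12$ and $1$, is not determined. The construction uses cycles in an essential way, so it does not settle whether a constant margin suffices for trees.

## Appendix

For Properties 1 and 2, assume $L\le N$ and identify a column with the set $X$ of its points $z_i$. Distances in $X$ lie between $4$ and $2^n$, and a maximum-norm ball of radius $r\ge4$ contains at most $r$ points of $X$. Write (5) as $h(z)=\langle\xi,V(z)\rangle$. Let $d(x\mid P)$ be the Euclidean distance from $V(x)$ to the span of $\{V(y):y\in P\}$.

**Property 1.** For nonempty $P\subseteq X$,
$$\sum_{x\in X\setminus P}\frac1{d(x\mid P)}\le C\,\#P\;n\log^2n .$$

*Proof.* Choose nested sets $P_j\supseteq P_{j+1}$, where $P_j$ is a maximal $2^j$-separated subset of $P$. Suppose $2^j\le\operatorname{dist}(x,P)<2^{j+1}$, so that $2\le j<n$. Choose $y\in P_j$ with $2^j\le|x-y|<2^{j+2}$. Let $\Delta=\Delta(y,j)$ be the largest integer in $[0,n]$ such that no $z\in P$ satisfies $2^{j-\Delta}<|z-y|<2^{j+\Delta}$. The first step is to show that
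$$d(x\mid P)\ge\frac{c\,2^j(\Delta+1)}{n\log n}.\tag{9}$$

If the function $\langle\zeta,V(\cdot)\rangle$ vanishes on $P$, then $d(x\mid P)\ge|\langle\zeta,V(x)\rangle|/\|\zeta\|$. For $\Delta<8$, use the function $\phi_{j-1,p}$ with $p$ nearest to $x$. It vanishes on $P$ and is at least $1/16$ at $x$.

For $\Delta\ge8$, choose a coordinate $e$ with $|x^e-y^e|=|x-y|$, and put
$$\psi_l=\sum_{|p-y|\le2^{l+1}}(p^e-y^e)\phi_{l,p}.$$
This function equals $z^e-y^e$ when $|z-y|\le2^l$, and vanishes when $|z-y|\ge3\cdot2^l$. Its coefficient vector has norm at most $50/\gamma_l$. Choose
$$l_+\in[j+2,\,j+\Delta-2],\qquad l_-\in[j-\Delta,\,j-2]$$
with $\gcd(l_\pm,n)\ge\Delta/4$. Then $\psi_{l_+}-\psi_{l_-}$ vanishes on $P$ and has absolute value $|x-y|$ at $x$. This proves (9).

Each pair $(y,j)$ serves at most $2^{j+2}$ points $x$. It therefore remains to show that
$$\sum_{2\le j<n}\ \sum_{y\in P_j}\frac1{\Delta(y,j)+1}\le C\,\#P\log n.\tag{10}$$

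Fix an integer $0\le\delta<n$, and put $P'=P_{j-\delta-1}$ and $P''=P_{j+\delta+3}$. If $\Delta(y,j)\le\delta$, some $z'\in P'\setminus\{y\}$ satisfies $|z'-y|<2^{j+\delta+2}$. For $y\in P''$, these points $z'$ are distinct and lie outside $P''$. Every other $y\in P_j$ itself lies in $P'\setminus P''$. So at most $2\,\#(P'\setminus P'')$ points of $P_j$ have $\Delta\le\delta$.

Summing over $j$ gives at most $(4\delta+8)\#P$ pairs with $\Delta\le\delta$. The same bound is trivial for $\delta=n$. Summation over dyadic ranges of $\Delta+1$ gives (10). ∎

**Property 2.** With probability at least $1-N^{-2}$, no column contains more than $B=C(n\log n)^2$ agents with a common value of $\lfloor h(z_i)\rfloor$.

*Proof.* By Ball's theorem [17], in the form given in [18, Theorem 1.1], the orthogonal projection of the uniform measure on a unit cube onto a $k$-dimensional subspace has density at most $2^{k/2}$. Hence, for distinct $x_1,\dots,x_k\in X$, the vector $(h(x_1),\dots,h(x_k))$ has density at most
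$$2^{k/2}\prod_{i=1}^kd(x_i\mid x_1,\dots,x_{i-1})^{-1}.$$
The term of level $2n$ shows that $d(x_1\mid\emptyset)\ge1$.

Let $Z$ count the points of $X$ mapped into a fixed unit interval. Sum successively over $x_k,\dots,x_1$ using Property 1. This gives
$$\mathbb E[Z(Z-1)\cdots(Z-k+1)]\le N(C_1kn\log^2n)^k$$
for an absolute constant $C_1$. Take $k=5n$ and $B\ge k+2C_1kn\log^2n$. Markov's inequality gives $\Pr(Z>B)\le N2^{-5n}$.

There are at most $2N$ columns. Since $|h|\le\frac32\,4^n$, there are at most $4^{n+1}$ relevant integer intervals. The total failure probability is at most $8N^22^{-3n}\le N^{-2}$. ∎

**Property 3.** In the setting of Section VI-C, consider a body of side $w$, and tile the plane by squares of side $\rho=w/K^2$. Let $Y$ contain one point from the concentric closed square of side $\rho/2$ of each tile. Then every continuous map $\tilde f:[0,w]^2\to\mathbb R^2$ with $|\tilde f-f|\le\rho$ meets $Y$. In particular, $f([0,w]^2)$ contains a closed square of radius $\rho/4$.

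*Proof.* Suppose that $\tilde f$ misses $Y$. Project each tile radially from its point of $Y$ onto its boundary. This gives a continuous map $\hat f$ into the union of the tile edges, with $|\hat f-f|\le2\rho$.

Cover that union by two closed sets: the points within $\rho/4$ of a vertex, and the middle halves of the edges. Each component of either set lies in a square of radius $\rho/4$. The Hex theorem [19] implies, by compactness, that when a square is covered by two closed sets, one of them contains a connected set meeting two opposite sides. Apply this to the two preimages under $\hat f$. There is then a connected set $E$, meeting opposite sides of $[0,w]^2$, such that $f(E)$ lies in a square of radius $3\rho$.

The set $E$ meets $Tw+1$ parallel lines of the lattice $T^{-1}\mathbb Z^2$. Each of these lines has at least $T\rho/(4K)$ lattice points of the body within $\rho/(2K)$ of $E$. The corresponding agents lie in a square of radius $4T\rho$. By (8),
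$$\frac{T^2w\rho}{4K}\le192\,T^2\rho^2.$$
Since $w=K^2\rho$, this gives $K\le768$, a contradiction.

If the image of $f$ contained none of the concentric squares, then $Y$ could be chosen outside it. This proves the last assertion. ∎
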